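# On Pointwise Improvements of Scheduling Mechanisms Without Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

In scheduling without payments, $m$ tasks are assigned to $n$ selfish unrelated machines that are bound by their declared costs. Mechanism K of Koutsoupias [2014] is truthful in expectation and has the optimal worst-case ratio $\frac{n+1}{2}$ for social cost. Gao and Zhang [2022] showed that K is also no worse than the proportional mechanism on every input. This paper asks how far K itself can be improved pointwise.

We first construct a polynomial-time truthful mechanism, B, under which no machine ever has a higher expected cost than under K. For every input and every machine, B is within a factor $\frac{2n}{n+1}$ of every truthful mechanism with this property. As $n$ and $m$ grow, no truthful mechanism achieves a constant factor below 2, even for social cost. Next, we prove that a truthful mechanism whose social cost never exceeds that of K saves at most a factor $m$ on any input. Mechanism B approaches this factor when $n/m\to\infty$. The inputs on which no saving is possible are exactly those of related machines. Last, for two machines, we find a mechanism that is best on every input among all truthful mechanisms with the optimal worst-case ratio.

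## 1 Introduction

Algorithmic mechanism design [Nisan and Ronen, 1999] studies optimization problems whose data are held by selfish agents. When payments are unavailable, the allocation rule alone must make honest reporting optimal, which usually costs some efficiency [Procaccia and Tennenholtz, 2009]. This loss is commonly measured by the worst-case approximation ratio.

An optimal ratio does not show that a mechanism should be used. Another truthful mechanism may be as good on every input and much better on some. A designer can switch to such a mechanism without knowing anything about the input distribution. If, moreover, no agent's cost ever increases, then no agent has a reason to object.

In this paper, we study such improvements for scheduling unrelated machines without payments. Koutsoupias [2014] gave two truthful mechanisms, K and P, with ratios $\frac{n+1}{2}$ and $n$, and proved that the first ratio is optimal. Gao and Zhang [2022] proved that the social cost of K is at most that of P on every input. Their theorem raises the question of whether K can be beaten in the same way, and by how much.

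### 1.1 Our contribution

A mechanism *collectively dominates* K if its social cost is at most that of K on every input. This is the comparison used by Gao and Zhang. It *individually dominates* K if the same holds for the cost of each machine. All mechanisms below are truthful in expectation.

- **Individual dominance.** We construct a polynomial-time mechanism B that individually dominates K (Theorem 1).
  - On each input, each machine's cost under B is at most $\frac{2n}{n+1}$ times its cost under any mechanism that individually dominates K, even one designed for that input (Theorem 2).
  - For large $n$ and $m$, no mechanism achieves this with a factor $2-\varepsilon$, even for social cost (Theorem 3).
  - For $n=2$, one mechanism is best for both machines on all inputs among the mechanisms with worst-case ratio $3/2$ (Theorem 4).
- **Collective dominance.** A mechanism that collectively dominates K must charge each machine at least what K charges it for any single task (Theorem 5). No anonymity, continuity or task independence is assumed.
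  - The saving is therefore at most a factor $m$. Mechanism B approaches this as $n/m\to\infty$, and the largest saving is $\Theta(\min\{m,n\})$ in general (Theorem 6).
  - An input admits a strict saving if and only if its cost matrix has rank greater than one (Theorem 7).

The savings also occur on random inputs. For i.i.d. Pareto costs with index $\alpha$, fixed $m$ and $n\to\infty$, B lowers the average-case ratio from $1+\frac1\alpha$ to at most $1+\frac1{m\alpha}$ (Section 6).

### 1.2 Related work

The model is due to Koutsoupias [2014]. His lower bound compares the cost of a slow machine with its cost when it is fast, and we use this idea throughout. Zhang [2018] began the average-case analysis of K, and Gao and Zhang [2022] computed the limiting ratios of K and P.

Giannakopoulos, Koutsoupias and Kyropoulou [2019] showed that minimizing the fractional makespan is truthful. Their LP mechanism links the tasks, and the makespan term in B is inspired by it. On related machines it has the same costs as P, so it does not dominate K.

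We take the two notions of dominance, in weak form, from the work of Guo *et al.* [2013] on Groves mechanisms. Reducing an agent's burden by using the other agents' reports is in the spirit of the redistribution mechanisms of Bailey [1997] and Cavallo [2006].

For one task, K selects the largest of the scores $-\ln t_i$ after adding exponential noise. By Ding *et al.* [2021], this is the permute-and-flip rule of McKenna and Sheldon [2020]. The latter authors prove that the rule is Pareto optimal on a lattice of scores, among symmetric, shift-invariant and monotone differentially private mechanisms. The first step of our Lemma 5 is the induction behind their recurrence. The remaining steps remove symmetry, which our multi-task bound requires.

With payments, the optimal makespan ratio is $n$ for deterministic mechanisms [Christodoulou *et al.*, 2023]. For mechanisms that are truthful in expectation it is $\frac{n+1}{2}$ when $n\ge3$ [Li, 2026; see also Anastasiadis *et al.*, 2026; Wang *et al.*, 2026]. These results concern a different incentive model.

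## 2 Preliminaries

There are $n\ge2$ machines and $m$ tasks. An input is a matrix $t=(t_i^j)$ of positive costs, with rows $t_i$ and columns $t^j$. Inequalities, maxima $\vee$ and minima $\wedge$ are entrywise, and $|v|$ is the sum of the entries of $v$. An input is *related* if its rows are proportional.

An *allocation* is a nonnegative matrix whose columns sum to one. A mechanism M maps each reported input to an allocation $p(t)$. A machine with true row $t_i$ that reports $s$ has expected cost $p_i(s,t_{-i})\cdot(s\vee t_i)$. The mechanism is *truthful* if $s=t_i$ always minimizes this cost. Write
$$c_i^M(t)=p_i(t)\cdot t_i,\qquad SC_M(t)=\sum_i c_i^M(t),\qquad SC_{OPT}(t)=\sum_j\min_i t_i^j .$$
The worst-case and average-case ratios are the supremum and the expectation of $SC_M/SC_{OPT}$. Since overreporting does not help, every truthful mechanism satisfies
$$c_i^M(s,t_{-i})\le c_i^M(t)\qquad\text{whenever } s\le t_i. \tag{1}$$

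**Mechanism K.** For a task with costs $z=(z_1,\dots,z_n)$, let
$$k_i(z)=\int_0^{z_i}\prod_{l\ne i}\Big(1-\frac{x}{z_l}\Big)_+dx. \tag{2}$$
Machine $i$ receives the task with probability $k_i(z)/z_i$. This is the single-integral formula of Gao and Zhang [2022]. It is the probability that $U_iz_i$ is the smallest of the $U_lz_l$, for independent uniform $U_l\in[0,1]$.

Tasks are treated separately, so $c_i^K(t)=\sum_jk_i(t^j)$. We denote the allocation by $p^K(t)$. Koutsoupias [2014] proved that K is truthful, that $SC_K\le\frac{n+1}{2}SC_{OPT}$, and that no truthful mechanism has a smaller ratio.

We use three properties of (2).

- **(K1)** The function $k_i$ is homogeneous of degree one and nondecreasing in every coordinate, and $k_i(z)\le\min_lz_l$.
- **(K2)** It is concave in $z_i$, with derivative $k_i'(z)=\prod_{l\ne i}(1-z_i/z_l)_+<k_i(z)/z_i$. In particular, it is constant in $z_i$ for $z_i\ge\min_{l\ne i}z_l$.
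- **(K3)** We have $k_i(z)\le z_l/2$ for $l\ne i$. Also $k_i(z)\le\frac{n-1}{nS}$, where $S=\sum_{l\ne i}1/z_l$.

For the first bound in (K3), keep one factor of the product. For the second, the AM–GM inequality bounds the integrand by $(1-\frac{xS}{n-1})_+^{n-1}$.

## 3 Pointwise Improvement

In this section, we construct mechanism B. We prescribe the cost of each machine and then find an allocation that realizes these costs truthfully. First, we give a sufficient condition for this to be possible.

**Lemma 1.** *Let $c_1,\dots,c_n$ be functions of the input such that $c_i\le c_i^K$ and $c_i$ is nondecreasing in $t_i$. Suppose that for every $t$ there is a matrix $g$ with $0\le g\le p^K(t)$ such that:*

*(a) for all $i$ and all $s\ge t_i$,*
$$c_i(s,t_{-i})\le c_i(t)+g_i\cdot(s-t_i); \tag{3}$$

*(b) some allocation $x\ge g$ satisfies $x_i\cdot t_i\le c_i(t)$ for all $i$.*

*Then for every $t$ some allocation $p\ge g$ satisfies $p_i\cdot t_i=c_i(t)$ for all $i$. Any mechanism that always outputs such an allocation is truthful.*

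*Proof.* Among the allocations in (b), let $p$ be closest to $p^K=p^K(t)$ in $\ell_1$ distance. Suppose that $p_i\cdot t_i<c_i(t)$. Since $c_i(t)\le p_i^K\cdot t_i$, some task $j$ has $p_i^j<(p^K)_i^j$. Hence some machine $l$ has $p_l^j>(p^K)_l^j\ge g_l^j$. Moving a little of task $j$ from $l$ to $i$ preserves (b) and reduces the distance, a contradiction.

Now let machine $i$ have true row $u$ and report $t_i$. With $s=u\vee t_i$, its cost is
$$p_i\cdot s\ge c_i(t)+g_i\cdot(s-t_i)\ge c_i(s,t_{-i})\ge c_i(u,t_{-i}).$$
The last term is its cost when it reports truthfully. ∎

Next, we show that (b) can be checked against related inputs alone.

**Lemma 2.** *In Lemma 1, condition (b) follows from the other hypotheses if (3) holds for all positive $s$ and*
$$c_i(t)\ge c_i^K(r)\qquad\text{for all } i,\ \text{all } t,\ \text{and all related } r\le t. \tag{4}$$

*Proof.* By the minimax theorem and continuity, it suffices to find, for each positive vector $w$, an allocation $x\ge g$ with $\sum_iw_i\,x_i\cdot t_i\le\sum_iw_ic_i(t)$.

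Let $\lambda_j=\min_lw_lt_l^j$ and $r_l=\lambda/w_l$. Then $r$ is related, $r\le t$, and
$$\sum_iw_ic_i^K(r)=\sum_ip_i^K(r)\cdot\lambda=|\lambda|.$$
The columns of $g$ sum to at most one. Complete $g$ to an allocation $x$ by giving the rest of each task $j$ to a machine that attains $\lambda_j$. Then
$$\sum_iw_i\,x_i\cdot t_i=|\lambda|+\sum_iw_i\,g_i\cdot(t_i-r_i)=\sum_iw_i\big[c_i^K(r)+g_i\cdot(t_i-r_i)\big].$$
By (4), $c_i^K(r)\le c_i(r_i,t_{-i})$. So (3) with $s=r_i$ bounds each bracket by $c_i(t)$. ∎

**Mechanism B.** For each machine $i$, compute
$$c_i^B(t)=\min_q\Big\{\sum_jq_i^j\,k_i(t^j)+\frac{n-1}{n}\max_{l\ne i}q_l\cdot t_l\Big\}, \tag{5}$$
where $q$ ranges over allocations. Using a minimizer $q$ of machine $i$'s program, set $g_i^j=q_i^jk_i'(t^j)$. Output an allocation $p\ge g$ with $p_i\cdot t_i=c_i^B(t)$ for all $i$.

In (5), machine $i$ bears its cost under K for part of each task. It buys itself out of the remainder, at a price set by the time the other machines would need to finish it.

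**Theorem 1.** *Mechanism B is well defined and truthful, runs in polynomial time on rational inputs, and individually dominates K.*

*Proof.* Taking $q_i=(1,\dots,1)$ gives $c_i^B\le c_i^K$. By (K1), $c_i^B$ is nondecreasing in every entry of $t$. By (K2), $0\le g\le p^K(t)$. Using the minimizer for $t$ at the input $(s,t_{-i})$, concavity of $k_i$ gives (3) for every $s$.

By monotonicity, (4) reduces to $c_i^B(r)\ge c_i^K(r)$ for related $r$. Write $r_l=\lambda/w_l$ and $W=\sum_{l\ne i}w_l$. For any allocation $q$,
$$\frac{n-1}{n}\max_{l\ne i}q_l\cdot r_l\ \ge\ \frac{n-1}{nW}\sum_{l\ne i}q_l\cdot\lambda\ =\ \sum_j(1-q_i^j)\frac{(n-1)\lambda_j}{nW}\ \ge\ \sum_j(1-q_i^j)k_i(r^j),$$
where the last step is (K3). This proves (4), so Lemmas 1 and 2 apply.

Finally, each $k_i(t^j)$ is the integral of a polynomial over $[0,\min_lt_l^j]$. The rest of the computation consists of $n+1$ linear programs. ∎

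## 4 Lower Bounds under Individual Dominance

In this section, we show that B is nearly optimal on every input. By (K3), a mechanism M that individually dominates K satisfies
$$c_l^M(t)\le\tfrac12|t_i|\qquad\text{for all } t \text{ and all } l\ne i. \tag{6}$$
We turn this upper bound into a lower bound. For $W\in[0,1]$, let
$$A_i(W)=\min_q\Big\{q_i\cdot t_i+W\max_{l\ne i}q_l\cdot t_l\Big\},$$
where the dependence on $t$ is suppressed.

**Lemma 3.** *If M is truthful and satisfies (6), then $c_i^M(t)\ge(1-W/2)A_i(W)$ for all $t$, $i$ and $W\in[0,1]$.*

*Proof.* By the minimax theorem, there is $w\ge0$ with $w_i=1$ and $\sum_{l\ne i}w_l=W$ such that $A_i(W)=|\lambda|$, where $\lambda_j=\min_lw_lt_l^j$. If some $w_l$ is zero, then $\lambda=0$ and we are done.

Otherwise, consider the input $t'=(\lambda,t_{-i})$. Since $\lambda\le w_lt_l$ for all $l$, inequalities (1) and (6) give
$$|\lambda|=\sum_lp_l(t')\cdot\lambda\le c_i^M(t')+\sum_{l\ne i}w_lc_l^M(t')\le c_i^M(t)+\frac W2|\lambda|. \qquad ∎$$

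**Theorem 2.** *Let M be truthful and individually dominate K. For every input $t$ and machine $i$,*
$$c_i^B(t)\le\frac{2n}{n+1}\,c_i^M(t).$$

*Proof.* Since $k_i(t^j)\le t_i^j$, we have $c_i^B(t)\le A_i(\frac{n-1}{n})$. Apply Lemma 3 with $W=\frac{n-1}{n}$. ∎

Let $\mu(t)=\min_q\max_lq_l\cdot t_l$ be the optimal fractional makespan. Since $\mu(t)\le A_i(1)\le2\mu(t)$, the same argument gives $c_i^M(t)\ge\mu(t)/2$ and $c_i^B(t)\le2\mu(t)$. Thus the best social cost attainable at $t$ under individual dominance lies between $n\mu(t)/2$ and $2n\mu(t)$.

### 4.1 The factor 2 is asymptotically optimal

We construct a family of inputs on each of which K can be improved substantially. No single truthful mechanism will match these improvements on the whole family.

Fix $\delta\in(0,1)$ and an integer $d\ge2$, and set
$$a=\frac{(1-\delta)^3}{2},\qquad h=1+\sqrt{\frac{d+1}{a\delta}},\qquad\beta=\frac{(d+2h)^2}{8ad}.$$
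Take $d$ large enough that $h\le a\delta\beta$. This is possible because $h=O(\sqrt d)$ and $a\delta\beta\ge\delta d/8$. Let $n>d$ and $L=(n+1)/\delta$.

The tasks are the $m=\binom{d+1}{2}$ edges of a complete graph on $d+1$ vertices. A machine *holds* a vertex if it has cost 1 on the incident edges and cost $L$ on the others. A machine is *slow* if all its costs are $L$. Let $\mathcal F$ consist of the inputs in which $d$ machines hold distinct vertices and the rest are slow.

**Lemma 4.** *For every $t^*\in\mathcal F$, some truthful mechanism N individually dominates K and satisfies $SC_N(t^*)\le(n-d)\beta+dm$.*

*Proof.* Set $c_i(t)=\min\{c_i^K(t),\beta\}$ if $i$ is slow in $t^*$ and $t_{-i}=t^*_{-i}$. Otherwise set $c_i(t)=c_i^K(t)$. By (K1), each holder has cost at most $m$ at $t^*$, so it remains to apply Lemma 1.

Call $i$ *capped* at $t$ if $c_i(t)<c_i^K(t)$. Let $g_i=0$ for capped machines and $g_i^j=k_i'(t^j)$ for the others. By (K2), we have $0\le g\le p^K(t)$, and (a) holds. If no machine is capped, then $x=p^K(t)$ satisfies (b).

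Suppose that $i$ is capped, so that $t=(s,t^*_{-i})$. Each holder has one *private* edge, leading to the unheld vertex, and $d-1$ *shared* edges. An entry $g_l^j$ is positive only if $l\ne i$ is the unique fastest machine on $j$, and then $j$ is the private edge of $l$. We give each private edge to its holder, which ensures $x\ge g$. The shared edges will go to the holders and to $i$.

We first bound the load available to a holder $l$. Fix a task $j$, let $u=\min\{s_j,\delta\}$, and restrict the integral (2) to $[0,u]$. The factor of machine $i$ is at least $1-x/u$. At most two factors come from machines of cost 1 other than $i$, and each is at least $1-\delta$. The remaining factors have product at least $(1-1/L)^n\ge1-\delta$. Hence
$$c_l^K(t)\ge\Phi:=a\sum_j\min\{s_j,\delta\}.$$
Also $\beta<c_i^K(t)\le\sum_j\min\{s_j,1\}\le\Phi/(a\delta)$, so $\Phi\ge h$.

If $\Phi\ge(d+1)/2$, split every shared edge equally between its holders. Each holder then has load $(d+1)/2$, and (b) holds.

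Otherwise, call a shared edge *heavy* if $s_j>\delta$. There are at most $\Phi/(a\delta)\le(d+1)/(2a\delta)$ heavy edges. Give each to an endpoint of smaller degree in the graph of heavy edges, breaking ties arbitrarily. A holder that receives $e$ of them has $e$ neighbors of degree at least $e$, so $e^2\le(d+1)/(a\delta)$. Including its private edge, its load so far is at most $h$.

Of each remaining edge, give a fraction $(\Phi-h)/d\le1/2$ to each of its two holders, and give the rest to $i$. Each holder has load at most $\Phi$. The remaining edges have total $s$-cost at most $\Phi/a$, so the load of $i$ is at most
$$\frac\Phi a\Big(1-\frac{2(\Phi-h)}{d}\Big)=\frac{2\Phi(d+2h-2\Phi)}{2ad}\le\beta. \qquad ∎$$

**Theorem 3.** *For every $\varepsilon>0$ there are $m$ and $n_0$ such that the following holds for $m$ tasks and all $n\ge n_0$. For every truthful mechanism M, there are a truthful mechanism N that individually dominates K and an input $t$ with*
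$$SC_M(t)\ge(2-\varepsilon)\,SC_N(t).$$

*Proof.* If $SC_M(t)>2SC_K(t)$ for some $t$, take N to be K. We may therefore assume that $SC_M\le(n+1)SC_{OPT}$ everywhere.

Assign all $d+1$ vertices to distinct machines uniformly at random, and make the other machines slow. The optimal social cost is $m$. So the slow machines receive total probability at most $(n+1)m/L=\delta m$. A uniformly random holder therefore has expected cost at least $(1-\delta)m/(d+1)=(1-\delta)d/2$.

Now make this holder slow. By (1), its cost does not decrease. The new input lies in $\mathcal F$, and conditional on it, the chosen machine is uniform among the $n-d$ slow machines. Hence some $t^*\in\mathcal F$ has $SC_M(t^*)\ge(n-d)(1-\delta)d/2$. With N from Lemma 4,
$$\frac{SC_M(t^*)}{SC_N(t^*)}\ge\frac{(1-\delta)d/2}{\beta+dm/(n-d)}.$$
As $n\to\infty$ and then $d\to\infty$, the right side tends to $4a(1-\delta)=2(1-\delta)^4$. Choose $\delta$, $d$ and $n_0$ in this order. ∎

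### 4.2 An optimal mechanism for two machines

For $n=2$, the lower bound of Lemma 3 can be attained on all inputs at once. Define
$$c_1^T(t)=\max_{0\le\theta\le1}\Big(1-\frac\theta2\Big)\sum_j\min\{t_1^j,\theta t_2^j\},$$
and define $c_2^T$ symmetrically. The following theorem is proved in Appendix A.

**Theorem 4.** *Let $n=2$. There is a truthful mechanism T with costs $c_i^T$, and it individually dominates K. Every truthful mechanism M with worst-case ratio $3/2$ satisfies $c_i^M(t)\ge c_i^T(t)$ for all $i$ and $t$. For $m\ge2$, we have $\sup_tSC_K(t)/SC_T(t)=4/3$.*

For example, on the input with rows $(1,2)$ and $(2,1)$, the social costs of K, T and the LP mechanism are $5/2$, $9/4$ and $2$. So, for two machines and two tasks, no truthful mechanism collectively dominates both K and the LP mechanism.

## 5 Lower Bounds under Collective Dominance

In this section, only the social cost is compared with that of K, so we can no longer assume (6). First, we show that for one task, this comparison already determines the cost of every machine.

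**Lemma 5.** *Let $c_1,\dots,c_n$ be nonnegative functions of $z\in\mathbb R_{>0}^n$, with $c_i$ nondecreasing in $z_i$. Suppose that for all $z$,*
$$\sum_i\frac{c_i(z)}{z_i}\ge1\qquad\text{and}\qquad\sum_ic_i(z)\le\sum_ik_i(z).$$
*Then $c_i=k_i$ for all $i$.*

*Proof.* **Step 1: the symmetric case.** Suppose that $c$ is invariant under renaming the machines. We use induction on the number of coordinates larger than $\tau=\min_lz_l$. For each such coordinate $i$, if there is one, induction and (K2) give
$$c_i(z)\ge c_i(\tau,z_{-i})=k_i(\tau,z_{-i})=k_i(z).$$
Therefore, at $z$,
$$\sum_ic_i=\tau\sum_i\frac{c_i}{z_i}+\sum_ic_i\Big(1-\frac\tau{z_i}\Big)\ge\tau+\sum_ik_i\Big(1-\frac\tau{z_i}\Big)=\sum_ik_i.$$
Equality must hold. So $c_i(z)=k_i(z)$ when $z_i>\tau$, and symmetry gives the same when $z_i=\tau$.

**Step 2: averaging.** For general $c$, each of its $n!$ renamings satisfies the hypotheses. By Step 1, their average is $k$. Put $e_i=c_i-k_i$. No renaming has a total cost above $\sum_ik_i$, so all of them have exactly this total. Hence $\sum_ie_i=0$.

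Every renaming also has nonnegative increments in each machine's own coordinate. So such an increment of $c_i$ lies between $0$ and $n!$ times that of $k_i$. For $x\le y$, this yields
$$|e_i(y,z_{-i})-e_i(x,z_{-i})|\le n!\,\big(k_i(y,z_{-i})-k_i(x,z_{-i})\big). \tag{7}$$
In particular, $e_i$ is constant in $z_i$ for $z_i\ge\min_{l\ne i}z_l$.

**Step 3: the errors vanish.** Fix $z_2,\dots,z_n$ and $0<x<y\le\min_{l\ge2}z_l$. For $v=(v_2,\dots,v_n)\in[y,\infty)^{n-1}$, let
$$H(v)=e_1(y,v)-e_1(x,v)=-\sum_{l\ge2}\big(e_l(y,v)-e_l(x,v)\big).$$
By Step 2, the $l$-th term of the sum does not depend on $v_l$. For $S\subseteq\{2,\dots,n\}$, obtain $v^S$ from $z_{-1}$ by setting the coordinates in $S$ to $y$. Pairing the sets that differ only in $l$ cancels the $l$-th term, so
$$\sum_S(-1)^{|S|}H(v^S)=0.$$
If $S\ne\emptyset$, some coordinate of $v^S$ equals $y$, and (7) gives
$$|H(v^S)|\le n!\int_x^y\Big(1-\frac uy\Big)du=n!\,\frac{(y-x)^2}{2y}.$$
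Solving for the term $S=\emptyset$, we obtain
$$|e_1(y,z_{-1})-e_1(x,z_{-1})|\le2^{n-1}n!\,\frac{(y-x)^2}{2y}.$$
Summing this over finer and finer subdivisions of $[x,y]$ shows that the left side is zero. Together with Step 2, $e_1$ is constant in $z_1$ on $(0,\infty)$.

Finally, $|e_1(z)|\le\sum_lk_l(z)\le nz_1$, which tends to zero with $z_1$. Thus $e_1=0$, and the same argument applies to every machine. ∎

Second, we extract single-task rules from a multi-task mechanism. These rules need not be symmetric even when the mechanism is, because the other tasks distinguish the machines.

**Theorem 5.** *Let M be truthful and collectively dominate K. For every input $t$ and machine $i$,*
$$c_i^M(t)\ge\max_jk_i(t^j)\ge\frac1m\,c_i^K(t).$$
*If $t$ is related, then $c_i^M(t)=c_i^K(t)$.*

*Proof.* Fix $t$, $i$ and $j$. Obtain $t(z,\varepsilon)$ from $t$ by replacing column $j$ with $z$ and the other entries of row $i$ with $\varepsilon$. Let $c_l^\varepsilon(z)=c_l^M(t(z,\varepsilon))$.

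By (1), $c_l^\varepsilon$ is nondecreasing in $z_l$. Task $j$ is fully allocated, so $\sum_lc_l^\varepsilon(z)/z_l\ge1$. Dominance and (K1) give
$$\sum_lc_l^\varepsilon(z)\le\sum_lk_l(z)+nm\varepsilon.$$
For $\varepsilon\le1$ these functions are pointwise bounded. By Tychonoff's theorem, they have a cluster point in the product topology as $\varepsilon\to0$. The cluster point satisfies the hypotheses of Lemma 5, so it equals $k$. For all small $\varepsilon$, inequality (1) gives $c_i^\varepsilon(t^j)\le c_i^M(t)$. Hence $k_i(t^j)\le c_i^M(t)$.

For the last claim, fix a positive vector $\lambda$ with $|\lambda|=1$, and let $c_l(z)$ be the cost of machine $l$ under M on the input with rows $z_l\lambda$. Then $\sum_lc_l(z)/z_l=1$, and the costs under K are $k_l(z)$ by homogeneity. Lemma 5 applies directly. ∎

Finally, we show that the factor $m$ is asymptotically tight. Let $\Gamma(n,m)$ be the supremum of $SC_K(t)/SC_M(t)$ over all inputs and all truthful mechanisms M that collectively dominate K.

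**Theorem 6.** *For all $n\ge2$ and $m\ge1$,*
$$\tfrac14\min\{m,n\}\le\Gamma(n,m)\le\min\Big\{m,\frac{n+1}{2}\Big\}.$$
*If $d=\lfloor n/m\rfloor\ge2$, then $\Gamma(n,m)\ge m\frac{d-1}{d+1}$. Mechanism B witnesses both lower bounds.*

*Proof.* The upper bound follows from Theorem 5 and the worst-case ratio of K.

Let $d\ge2$. Give each task its own $d$ machines of cost 1, set all other entries to $L$, and let $L\to\infty$. By (2), every $k_i(t^j)$ tends to $1/d$ or $1/(d+1)$. So each machine's cost under K tends to at least $m/(d+1)$. In (5), split each task equally among its machines of cost 1 other than $i$. This gives $c_i^B\le1/(d-1)$.

For the general bound, let $\nu=\min\{m,n\}$. Divide the tasks among $\nu$ owners, so that each owner has total cost 1 on its own tasks. Set all other entries to $L\to\infty$. Then $SC_K\to\nu(n+1)/2$, while $\mu(t)\le1$ gives $SC_B\le2n$. ∎

### 5.1 Which inputs can be improved

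Theorem 5 rules out any saving on related inputs. These are the only such inputs, as we prove in Appendix B.

**Theorem 7.** *For an input $t^*$, the following are equivalent.*

1. *The input $t^*$ is not related.*
2. *Some truthful M individually dominates K and has $SC_M(t^*)<SC_K(t^*)$.*
3. *Some truthful M collectively dominates K and has $SC_M(t^*)<SC_K(t^*)$.*

## 6 Average-case Approximation Ratio

In this section, we show that the savings of B persist on random inputs.

**Theorem 8.** *Fix $m$. Let all costs be independent draws from one distribution on $[t_{\min},\infty)$, where $t_{\min}>0$, and let $Y$ be the minimum of $m$ such draws. Then*
$$\limsup_{n\to\infty}r_{\mathrm{average}}(B)\le\Big(\mathbb E\Big[\frac{t_{\min}}{Y}\Big]\Big)^{-1}.$$

*Proof.* Let each machine pick its cheapest task, breaking ties uniformly at random. Let $S_j$ be the sum of $1/t_l^j$ over the machines $l$ that pick $j$. This is a sum of $n$ independent variables in $[0,1/t_{\min}]$, each with mean $\mathbb E[1/Y]/m$.

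Fix $\varepsilon\in(0,1)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$, every task satisfies
$$S_j-1/t_{\min}\ge\sigma:=(1-\varepsilon)\,n\,\mathbb E[1/Y]/m.$$
On this event, evaluate (5) at the allocation that splits each task $j$ among the machines $l\ne i$ that picked it, in proportion to $1/t_l^j$. This gives $c_i^B\le1/\sigma$. Since $SC_{OPT}\ge mt_{\min}$, the ratio is at most $((1-\varepsilon)\mathbb E[t_{\min}/Y])^{-1}$.

Off this event, the ratio is at most $\frac{n+1}{2}$ by Theorem 1, which contributes $o(1)$. Let $\varepsilon\to0$. ∎

**Pareto Distribution.** For tail index $\alpha$, Gao and Zhang [2022] showed that the ratios of K and P converge to $1+1/\alpha$. Here $Y$ is Pareto with index $m\alpha$, so the bound for B is $1+1/(m\alpha)$. With their example $\alpha=\log_45$ and ten tasks, the ratio falls from about $1.861$ to below $1.087$. As $\alpha\to0$, the quotient of the two expressions tends to $m$. So the limit set by Theorem 5 is approached even on average.

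## 7 Conclusion and Future Work

This paper measured the room for pointwise improvement over mechanism K. There is none for one task or for related machines. For $m$ tasks, the largest saving tends to a factor $m$ as the number of machines grows, and it can be achieved without raising any machine's cost. Among the truthful mechanisms that never raise a machine's cost, B is within a factor 2 of the best on every input, and this constant is asymptotically optimal.

Several questions remain. First, for $n\ge3$ and $m\ge2$ we have only bounded $\Gamma(n,m)$. What is its exact value? Second, Theorem 2 assumes individual dominance. Can one mechanism be within a constant factor, on every input, of all truthful mechanisms that collectively dominate K? Third, a pointwise best improvement exists for two machines but, by Theorem 3, not in general. What is the smallest number of machines for which it fails to exist?

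## References

- G. Anastasiadis, G. Christodoulou, E. Koutsoupias, A. Kovács and C. Schecker. Tight bounds for fractional and randomized truthful scheduling. arXiv:2611.06642, 2026.
- M. J. Bailey. The demand revealing process: to distribute the surplus. *Public Choice*, 91, 1997.
- R. Cavallo. Optimal decision-making with minimal waste: strategyproof redistribution of VCG payments. In *AAMAS*, 2006.
- G. Christodoulou, E. Koutsoupias and A. Kovács. A proof of the Nisan–Ronen conjecture. In *STOC*, 2023.
- Z. Ding, D. Kifer, S. M. Saghaian N. E., T. Steinke, Y. Wang, Y. Xiao and D. Zhang. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260, 2021.
- Y. Gao and J. Zhang. On scheduling mechanisms beyond the worst case. arXiv:2204.07223, 2022.
- Y. Giannakopoulos, E. Koutsoupias and M. Kyropoulou. The anarchy of scheduling without money. *Theoretical Computer Science*, 2019. arXiv:1607.03688.
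- M. Guo, E. Markakis, K. R. Apt and V. Conitzer. Undominated Groves mechanisms. *Journal of Artificial Intelligence Research*, 46, 2013.
- E. Koutsoupias. Scheduling without payments. *Theory of Computing Systems*, 54(3):375–387, 2014.
- Y. Li. Sharp bounds for truthful-in-expectation scheduling. arXiv:2611.05134, 2026.
- R. McKenna and D. Sheldon. Permute-and-flip: a new mechanism for differentially private selection. In *NeurIPS*, 2020.
- N. Nisan and A. Ronen. Algorithmic mechanism design. In *STOC*, 1999.
- A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In *EC*, 2009.
- W. Wang, C. Xu and Y. Zhang. Tight analysis of randomized truthful scheduling: an $(m+1)/2$ lower bound. arXiv:2611.05142, 2026.
- J. Zhang. Average-case approximation ratio of scheduling without payments. In *AAAI*, 2018.

## Appendix

### A: Proof of Theorem 4

For two machines, $A_1(\theta)=\sum_j\min\{t_1^j,\theta t_2^j\}$, so $c_i^T=\max_{\theta\in[0,1]}(1-\theta/2)A_i(\theta)$.

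**Dominance.** For $\theta\in(0,1]$ and $\lambda_j=\min\{t_1^j,\theta t_2^j\}$, property (K1) gives
$$(1-\theta/2)\lambda_j=k_1(\lambda_j,\lambda_j/\theta)\le k_1(t^j).$$
Hence $c_1^T\le c_1^K$, and likewise for machine 2. Each $c_i^T$ is nondecreasing in $t_i$. We now verify the remaining hypotheses of Lemma 1.

**The matrix $g$.** The function
$$f(q,\theta)=(1-\theta/2)(q_1\cdot t_1+\theta\,q_2\cdot t_2)$$
is affine in the allocation $q$ and concave in $\theta\in[0,1]$. It therefore has a saddle point $(q,\theta)$, whose value is $c_1^T(t)>0$. In particular, $\theta>0$.

Say that an allocation has *threshold* $\rho$ if it gives machine 1 all tasks with $t_1^j/t_2^j<\rho$ and gives machine 2 all tasks with $t_1^j/t_2^j>\rho$. Then $q$ has threshold $\theta$. If $\theta=1$, then $\partial_\theta f(q,1)=-q_1\cdot t_1/2$ must be nonnegative, so $q_1=0$. In all cases, $q_1^j>0$ implies $t_1^j<t_2^j$. Also $q_1\cdot t_1=f(q,0)\le c_1^T(t)$.

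Exchanging the machines gives an allocation $\hat q$ with a threshold of at least 1. It satisfies $\hat q_2\cdot t_2\le c_2^T(t)$, and $\hat q_2^j>0$ implies $t_2^j<t_1^j$. Set
$$g_1^j=q_1^j\,(p^K)_1^j,\qquad g_2^j=\hat q_2^j\,(p^K)_2^j.$$

**Condition (a).** Let $s\ge t_1$, let $\eta$ attain the maximum in $c_1^T(s,t_2)$, and put $\lambda_j=\min\{s_j,\eta t_2^j\}$. Then
$$\lambda_j\le q_1^jt_1^j+\eta\,q_2^jt_2^j+q_1^j(\lambda_j-t_1^j)_+,$$
and therefore
$$c_1^T(s,t_2)\le f(q,\eta)+\sum_jq_1^j\Big(1-\frac\eta2\Big)(\lambda_j-t_1^j)_+.$$
The saddle point gives $f(q,\eta)\le c_1^T(t)$. If $\lambda_j>t_1^j$, then $t_1^j/t_2^j<\eta\le1$, so $1-\eta/2\le1-t_1^j/(2t_2^j)=(p^K)_1^j$. Since $(\lambda_j-t_1^j)_+\le s_j-t_1^j$, inequality (3) follows. Machine 2 is symmetric.

**Condition (b).** The support conditions give $q_1\le\hat q_1$. Move continuously from $q$ to $\hat q$ by transferring the difference to machine 1, one task at a time, in nondecreasing order of $t_1^j/t_2^j$. Every allocation $x$ on this path satisfies $x\ge g$ and has some threshold $\rho>0$.

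If $\rho\le1$, then $c_1^T\ge(1-\rho/2)A_1(\rho)$ and $c_2^T\ge A_2(1)/2\ge A_1(\rho)/2$. Hence
$$x_1\cdot t_1+\rho\,x_2\cdot t_2=A_1(\rho)\le c_1^T+\rho\,c_2^T.$$
The case $\rho\ge1$ is symmetric. So at each point of the path, at least one of the closed conditions $x_1\cdot t_1\le c_1^T$ and $x_2\cdot t_2\le c_2^T$ holds. The first holds at $q$ and the second at $\hat q$. By connectedness, both hold at some point. Lemma 1 now yields T.

**Optimality.** Let M be truthful with worst-case ratio $3/2$. Take $L>1$ with $Lt_1\ge t_2$. On the input $(t_1,Lt_1)$, we have $c_1^M+c_2^M/L=|t_1|$ and $c_1^M+c_2^M\le\frac32|t_1|$. Together with (1), this gives
$$c_2^M(t)\le c_2^M(t_1,Lt_1)\le\frac{L}{L-1}\cdot\frac{|t_1|}{2}.$$
Letting $L\to\infty$, and arguing in the same way for machine 1, we obtain (6). Lemma 3 gives $c_i^M\ge c_i^T$.

**The factor $4/3$.** By (K1) and (K3), $c_i^K\le A_i(1/2)\le\frac43c_i^T$. On the input with rows $(1,L)$ and $(L,1)$, we have $c_i^K\to3/2$ as $L\to\infty$, while $c_i^T\le\max_\theta(1-\theta/2)(1+\theta)=9/8$. For $m>2$, split one task into proportional pieces, which changes neither cost. ∎

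### B: Proof of Theorem 7

Statement 2 implies statement 3, and statement 3 implies statement 1 by Theorem 5. Suppose that $t^*$ is not related.

For a machine $i$, let $u$ be the entrywise minimum of the other rows, and let $s^*=t_i^*\wedge u$. Choose $i$ so that $(s^*,t_{-i}^*)$ is not related. If $n\ge3$, take two rows that are not proportional and let $i$ be a third machine. If $n=2$, the vector $t_1^*\wedge t_2^*$ cannot be proportional to both rows, so one of the two choices works.

Let $\kappa(s)=c_i^K(s,t_{-i}^*)$, let $\gamma=\nabla\kappa(s^*)$, and let
$$\ell(s)=\kappa(s^*)+\gamma\cdot(s-s^*).$$
By (K2), we have $\ell\ge\kappa$, $\kappa(s)=\kappa(s\wedge u)$ and $\ell(t_i^*)=\kappa(t_i^*)$. Moreover, $\ell$ is nondecreasing, and $\kappa$ extends to a continuous, strictly concave function on the box $0\le s\le u$. Therefore
$$\ell(s)-\kappa(s)\to0\quad\text{implies}\quad s\wedge u\to s^*. \tag{8}$$

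Set $c_i(s,t_{-i}^*)=\min\{\kappa(s),\ell(s)-\varepsilon\}$, and keep all other costs as in K. This lowers the social cost at $t^*$ by $\varepsilon$. Take $g_i=\gamma$ where $\ell(s)-\varepsilon<\kappa(s)$, and take $g_l^j=k_l'(t^j)$ in all other cases. The costs are nondecreasing in each machine's own row, and (3) holds for all positive rows. By Lemmas 1 and 2, it remains to check $g\le p^K$ and (4) for small $\varepsilon>0$.

First, if $\gamma_j>0$, then $s_j^*<u_j$. By (8), $s_j$ is then arbitrarily close to $s_j^*$ wherever $\ell(s)-\varepsilon<\kappa(s)$, once $\varepsilon$ is small. The strict inequality in (K2) and continuity give $g\le p^K$.

Second, suppose that (4) fails along a sequence $\varepsilon\to0$. Since $c^K$ is nondecreasing in all entries, for each such $\varepsilon$ there are a row $s$ and a related $r\le(s,t_{-i}^*)$ with $\ell(s)-\varepsilon<c_i^K(r)$. Replace $r_i$ by the smallest row of $r$. This keeps $r$ related and leaves $c_i^K(r)$ unchanged. Now $r_i\le s\wedge u$, and
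$$\ell(r_i)-\varepsilon<c_i^K(r)\le\kappa(r_i)\le\ell(r_i).$$
By (8), $r_i\to s^*$. Every other row $r_l$ lies between $r_i$ and $t_l^*$. So a subsequence converges to a related input $r^*\le(s^*,t_{-i}^*)$ whose smallest row is $r_i^*=s^*$, with $c_i^K(r^*)=\kappa(s^*)$.

When $z_i$ is a smallest coordinate, (2) is strictly increasing in each other coordinate. Hence $r^*=(s^*,t_{-i}^*)$. This input is not related, a contradiction. ∎
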